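# Query–Memory Tradeoffs for Quantum Sparse Attention: When Grover Search Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention dominates the cost of running large language models on long inputs. Guo, Song, Yang and Zhang used Grover search to compute it in time $\tilde O(n^{1.5}k^{0.5}d)$ for $n$ tokens in dimension $d$. They assume that each row of $QK^\top$ has at most $k$ entries of size at least $\tau$, with all other entries in $[-\eta,0]$.

We prove unconditional lower bounds for inputs satisfying this assumption. Take a constant $\eta\le 1/10$, $2\ln n\le\tau=O(\log n)$, and $d$ between a large multiple of $\log^5 n$ and $n$. For values in $[-1,1]$, require error $1/(2\max\{1,h\})$ in a row with $h$ large entries, which their algorithm attains. Suppose the input is read-only, the output is write-only, and the total working memory is $S$ qubits, where $\log n\le S\le n/(k\log^3 n)$. Then every quantum algorithm, whatever its output order, makes

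$$\tilde\Omega\Big(n^{1.5}k^{0.5}d\cdot\sqrt{\min\{k,d\}/S}\Big)$$

queries. Within this range, their running time is therefore optimal in $n$, $k$ and $d$ simultaneously, up to logarithmic factors, at the memory $\tilde O(\min\{k,d\})$ in which it can be achieved. Classical algorithms with that memory need $\tilde\Omega(n^2d)$ queries. When $d=\tilde O(k)$, a batched algorithm matches our query bound for every larger memory size in the range.

## 1 Introduction

Large language models are built from attention layers [VSP+17], and each layer compares every token with every other token. The quadratic cost has prompted a search for faster algorithms, including quantum ones. We study how far one such quantum algorithm can be improved.

**Definition 1.1 (Attention).** For $Q,K,V\in\mathbb R^{n\times d}$, let $A=\exp(QK^\top)$ entrywise and $D=\mathrm{diag}(A\mathbf 1_n)$. Then $\mathsf{Att}(Q,K,V):=D^{-1}AV$. The entries of $QK^\top$ are called *scores*.

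Guo, Song, Yang and Zhang [GSYZ23] consider inputs in which each row has at most $k$ large scores and the rest are close to zero. They find the large scores of a row with $\tilde O(\sqrt{nk})$ Grover iterations, each computing one inner product, and replace the other scores by zero. This takes time $\tilde O(n^{1.5}k^{0.5}d)$ [GSYZ23, Theorem 1.4]. Their accompanying lower bound is classical, assumes the Strong Exponential Time Hypothesis (SETH), and does not impose the condition on the small scores.

Each factor in this running time might seem improvable. All rows search the same keys, the score matrix has rank at most $d$, and the wide gap between scores suggests that inner products could be estimated cheaply.

A query lower bound matching this running time must restrict something, since $3nd$ queries read the whole input. We restrict working memory. Run one row at a time, the algorithm of [GSYZ23] needs only $\tilde O(\min\{k,d\})$ qubits beyond its read-only input. We show that, in a broad range of parameters, none of its three factors can be improved at that memory.

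### 1.1 Our Results

We first state the problem.

**Definition 1.2 (Sparse attention).** Let $\tau\ge2\ln n$ and $0<\eta\le1/10$. The *heavy set* of row $i$ is $H_i:=\{j:(QK^\top)_{i,j}\ge\tau\}$. An input is *admissible* if

- $|H_i|\le k$ for every $i$,
- $(QK^\top)_{i,j}\in[-\eta,0]$ whenever $j\notin H_i$, and
- all entries of $V$ lie in $[-1,1]$.

The task is to output an *accurate* $Y\in\mathbb R^{n\times d}$, meaning that for all $i,c$,

$$|Y_{i,c}-\mathsf{Att}(Q,K,V)_{i,c}|\le\frac1{2\max\{1,|H_i|\}}.$$

The first two conditions are those of [GSYZ23], and their output is accurate (Lemma 3.2).

Our algorithms query input entries in superposition. They write each output entry once to a tape that they cannot read, in an order that may depend on the input. All other memory, classical or quantum, counts toward $S$. Throughout, $w:=\min\{k,d\}$.

**Theorem 1.3 (Lower bound, informal version of Theorem 6.3).** Suppose that

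- $\eta$ is a rational constant and $\tau=O(\log n)$,
- $d_0\le d\le n$, for a certain $d_0=O(\log^5n)$, and
- $\log n\le S\le n/(k\log^3n)$.

Then every algorithm for sparse attention with memory $S$ satisfies the following.

- **Part 1.** If it is quantum, it makes $\tilde\Omega(n^{1.5}k^{0.5}d\sqrt{w/S})$ queries.
- **Part 2.** If it is classical, it makes $\tilde\Omega(n^2dw/S)$ queries.

The upper bounds combine the search of [GSYZ23] with the tiling of FlashAttention [DFE+22].

**Theorem 1.4 (Upper bound).** Suppose that $k,d\le n$ and that input entries have $\mathrm{polylog}(n)$ bits. Sparse attention can be solved as follows.

- **Part 1.** With memory $\tilde O(w)$, in quantum time $\tilde O(n^{1.5}k^{0.5}d)$ or classical time $\tilde O(n^2d)$.
- **Part 2.** For each integer $1\le R\le n/k$, with memory $\tilde O(Rd)$ and either $\tilde O(n^{1.5}k^{0.5}d/\sqrt R)$ quantum queries or $\tilde O(n^2d/R)$ classical queries.

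Comparing the two theorems gives tight bounds.

**Corollary 1.5.** Assume the conditions of Theorem 1.3, with $\Theta(\log^2n)$-bit entries. Let $c$ be a sufficiently large constant.

- **Part 1.** At memory $S=w\log^cn$, the optimal time is $\tilde\Theta(n^{1.5}k^{0.5}d)$ for quantum algorithms and $\tilde\Theta(n^2d)$ for classical ones.
- **Part 2.** If $d=\tilde O(k)$ and $S\ge d\log^cn$, the optimal number of queries is $\tilde\Theta((nd)^{1.5}\sqrt{k/S})$ for quantum algorithms and $\tilde\Theta(n^2d^2/S)$ for classical ones.

For polylogarithmic $d$, the condition $d=\tilde O(k)$ holds for every $k\ge1$.

**Remark 1.6 (Accuracy and entry size).** The guarantee stated in [GSYZ23] is error $c_0\eta^2$ for values bounded by $\eta$, where $c_0$ is a constant. After rescaling, this implies our accuracy when $k\le1/(2c_0\eta)$. For algorithms that promise only this guarantee, and for $\eta\le 1/(2c_0)$, our bounds apply with $k$ replaced by $\min\{k,\lfloor1/(2c_0\eta)\rfloor\}$. Theorem 6.3 allows non-constant $\eta$.

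The factor $d$ in Theorem 1.3 uses keys with $O(\log^2n)$-bit integer entries. Without that factor, $0/1$ keys suffice.

**Proof ideas.** The main difficulty is that the algorithm chooses which outputs to produce next, and some outputs are cheap. Reading a key can reveal a row for which it is heavy.

For $k=1$, we therefore count only the rows with no heavy key. For large $k$, each output entry determines a product of about $k$ hidden signs. We bound the bias of such products strongly enough to sum over every possible choice of outputs. Both arguments rest on one bound on the progress made by a query (Lemma 4.3).

To gain the factor $d$, we split each key into $L$ additive shares. Averaging the progress measure over the choice of the share that carries the key slows progress by a factor $L$ (Lemma 4.4).

## 2 Related Work

**Attention computation.** Conditional quadratic lower bounds for classical attention appear in [AS23, HAP+26]. Saha and Ye [SY24] prove I/O lower bounds for algorithms that compute $QK^\top$ explicitly. Their model permits scratch space in slow memory, while ours makes no assumption about what is computed, so the results are incomparable. Space lower bounds for streaming attention [CFI+26] concern algorithms that cannot reread the keys.

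**Quantum algorithms for attention.** After [GSYZ23], Song et al. [SXZ+26] gave a quantum data structure for approximating individual output rows. Li [Li26] obtained $\tilde O(n^{3/2})$ work without free QRAM, for fixed dimension, norms and tolerance, using nearly linear space. We know of no earlier unconditional superlinear quantum lower bound for the problem in Definition 1.2.

**Quantum time–space tradeoffs.** Klauck, Špalek and de Wolf [KŠW07] proved $T^2S=\Omega(n^3)$ for sorting. The result closest to ours in form is due to Ambainis, Špalek and de Wolf [AŠW09]. They prove $T^2S=\Omega(kn^3)$, for $S\le n/k$, for evaluating $n$ linear inequalities with right-hand sides at most $k$. Both results assume an output schedule fixed in advance.

For input-dependent schedules, bounds of about $n^{4/3}/S^{1/3}$ are known for finding $\Theta(n)$ collisions [HM23] and for sorting [BHK26]. Tight bounds are known for several matrix problems [BKW24].

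Beame, Kornerup and Whitmeyer [BKW26] prove selective direct product theorems, in which the algorithm chooses which instances to solve. There, each query addresses one instance. Here, one key carries information about every row, so those theorems do not apply directly.

**Methods we use.** Slicing a computation is due to Borodin and Cook [BC82], and its quantum form to [Aar05, KŠW07]. Our potential is a multiplicative adversary in the sense of Špalek [Špa08]. Counting the input registers that have left their initial state follows the recording method [Zha19, HM23, BKW26]. Passing from an XOR bound to a direct product bound is standard [VW08], as are Reed–Solomon set systems [KS64], random expanders and additive secret sharing. The new ingredients are Lemmas 4.3 and 4.4 and the embedding into admissible inputs.

**Roadmap.** Section 3 fixes the model and basic tools. Section 4 defines a query game and states its lower bounds. Section 5 embeds the game in attention. Section 6 proves the main theorem, and Section 7 gives the matching algorithms. Section 8 concludes. Proofs of the supporting lemmas are in the appendix.

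## 3 Preliminary

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. The norm $\|\cdot\|$ is the Euclidean or operator norm. We assume that $n$ exceeds a sufficiently large absolute constant, and set

$$b:=\lceil\log n\rceil,\qquad r:=2b,\qquad \nu:=\lfloor n/(8b)\rfloor .$$

Let $q$ be the least power of two with $q\ge b(1+\tau/\eta)$, and put

$$d_0:=rq^2=O((\tau/\eta)^2\log^3n).$$

### 3.2 Model and Basic Tools

An algorithm with memory $S$ and $T$ queries acts on $S$ qubits. A query XORs an addressed entry of $Q$, $K$ or $V$ into a register. Between queries, the algorithm applies arbitrary input-independent operations. These may include measurements, and may append triples $(i,c,Y_{i,c})$ to a classical write-only tape.

On each admissible input, with probability at least $2/3$, the tape must contain one triple per position $(i,c)$ and describe an accurate $Y$. Classical randomized algorithms are defined in the same way, with $S$ bits.

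**Lemma 3.1 (Grover enumeration).** Suppose that a predicate holds for at most $J\ge1$ indices in $[n]$. These indices can be visited in increasing order with $\tilde O(\sqrt{nJ})$ predicate evaluations and other gates, $\tilde O(1)$ extra qubits, and failure probability at most $n^{-3}$.

**Lemma 3.2 (Small scores).** For an admissible input, the following hold.

- **Part 1.** If $H_i\ne\emptyset$, then $\mathsf{Att}_{i,c}$ is within $2/(n|H_i|)$ of the softmax average of column $c$ of $V$ taken over $H_i$ alone.
- **Part 2.** If $H_i=\emptyset$, then $\mathsf{Att}_{i,c}$ is within $1/8$ of the mean of column $c$ of $V$.
- **Part 3.** Replacing all non-heavy scores by zero gives an accurate output.

In the next lemma, the input is produced by a random experiment. Certain triples are designated as *claims*, by a rule that does not depend on the input. The outcome of the experiment makes each claim true or false.

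**Lemma 3.3 (Slicing).** Let $S\ge\log n$, and let $t\ge1$ and $1\le\kappa\le n_0\le n^2$ be integers. Suppose that

- **Condition 1.** With probability at least $1/2$, an algorithm with memory $S$ and $T$ queries writes at least $n_0$ claims, all true and at distinct positions.
- **Condition 2.** For every $t$-query procedure of the same kind (quantum or classical), with unlimited memory, the probability that its answer is a list of $\kappa$ true claims at distinct positions is less than $2^{-4S}$.

Then $T\ge tn_0/(2\kappa)$.

## 4 The Bucket Game

This section contains the lower bound machinery, without reference to attention. The proofs are in Appendix B.

### 4.1 Definitions

**Definition 4.1 (Bucket game).** There are $\nu$ buckets and $m\le\nu$ items. The locations $y_a\in\{0,1,\dots,\nu\}$ of the items $a\in[m]$ are drawn independently from a distribution $\pi$. Location $0$ means that the item is *absent*.

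The *content* $C_j(y)$ of bucket $j$ is $\{a:y_a=j\}$ if this set has at most $b$ elements. Otherwise the bucket *overflows*, and $C_j(y):=\emptyset$.

Each possible content $C$ has a finitely supported distribution $\mu_C$ on $L$-tuples. We require that the joint distribution of any $L-1$ coordinates does not depend on $C$. Given $y$, each bucket independently draws *shares* $(\sigma_{j,1},\dots,\sigma_{j,L})\sim\mu_{C_j(y)}$.

A *player* has unlimited memory. A classical query reads one share. In a quantum query, the player's space is split into orthogonal subspaces indexed by $(j,l)$, and on each it applies a unitary that depends only on $\sigma_{j,l}$.

An integer $M$ is *in range* if $b\le M\le\nu/(10^5b)$. A player is *$M$-bounded* if it makes at most $t_M$ queries, where

$$t_M:=\begin{cases}\lfloor10^{-5}L\sqrt{\nu M/b}\rfloor&\text{for a quantum player,}\\ \lfloor L\nu/100\rfloor&\text{for a classical player.}\end{cases}$$

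We hold the locations in $\mathcal H=(\mathbb C^{\nu+1})^{\otimes m}$ and write $\psi_\pi=\sum_j\sqrt{\pi(j)}\,|j\rangle$. A unitary on $\mathcal H\otimes\mathcal K$, for any auxiliary space $\mathcal K$, is *$j$-local* if it has the form $\sum_y|y\rangle\langle y|\otimes U_{C_j(y)}$.

**Definition 4.2 (Weight operator).** An *$M$-weight* is an operator $\Gamma=\gamma(N)$ on $\mathcal H$, where

- $N=\sum_{a\in W}|\phi\rangle\langle\phi|_a$ for some $W\subseteq[m]$,
- $\phi$ is a real unit vector with $|\phi_j|\le\nu^{-1/2}$ for every $j\ge1$, and
- $\gamma$ is positive, $1/2\le\gamma(s+1)/\gamma(s)\le2$ for all integers $s\ge0$, and $\gamma(s)=1$ for $s\ge M$.

### 4.2 Progress Bounds

Reading a whole bucket changes a weight only slightly. The bound does not depend on $|W|$.

**Lemma 4.3 (One bucket).** Let $M$ be in range and $\delta:=300\sqrt{bM/\nu}\le1$. For every $M$-weight $\Gamma$ and every $j$-local unitary $U$,

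$$\|\Gamma U\Gamma^{-1}\|\le1+\delta .$$

Reading one share is slower by a further factor of $L$, which gives the next bound.

**Lemma 4.4 (Shares).** Let $M$ be in range and $\Gamma$ an $M$-weight. For every $M$-bounded quantum player, there is a unit vector $\Psi\in\mathcal H\otimes\mathcal K$ with the following properties.

- **Part 1.** Measuring $\mathcal H$ and an answer register of $\mathcal K$ in the standard basis gives the joint distribution of $y$ and the player's answer.
- **Part 2.** $\|\Gamma\Psi\|\le2^{M/16}\,\|\Gamma\psi_\pi^{\otimes m}\|$.

### 4.3 Two Hard Tasks

Both lemmas below hold for quantum and classical players.

**Lemma 4.5 (Naming absent items).** Let $\pi(0)=1/2$ and $\pi(j)=1/(2\nu)$ for $j\in[\nu]$. Let $M$ be in range. The probability that an $M$-bounded player's answer is a set of $8M$ absent items is at most $4\cdot2^{-M}$.

**Lemma 4.6 (Guessing a product of signs).** Suppose that

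- $\pi$ is uniform on $[\nu]$ and $M$ is in range, and
- $f_1,\dots,f_m:[\nu]\to\{\pm1\}$ are fixed functions, at least $M$ of which have mean in $[-1/16,1/16]$.

If an $M$-bounded player answers $F\in\{-1,0,1\}$, then

$$\Big|\mathbb E\Big[F\prod_{a\in[m]}f_a(y_a)\Big]\Big|\le3\cdot2^{-M/8}.$$

## 5 From Buckets to Sparse Attention

We now turn the game into an attention input in which $Q$ and $V$ are fixed and only $K$ is random. The proofs are in Appendix C. Let $d_0\le d\le n$, and let $L$ be a power of two with $Ld_0\le d$.

**Lemma 5.1 (Score gadget).** There are $\tau'\ge\tau$ and vectors $u_\alpha\in\mathbb R^{q^2}$ and $x_\alpha\in\{0,1\}^{q^2}$, for $\alpha\in[n]$, such that $\langle u_\alpha,x_\alpha\rangle=\tau'$ and $\langle u_\alpha,x_{\alpha'}\rangle\in[-\eta,0]$ for $\alpha\ne\alpha'$.

**Lemma 5.2 (Sharing a bit over the integers).** A bit can be randomly encoded as $L$ integers of $O(\log^2n)$ bits so that the following hold.

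- **Part 1.** The joint distribution of any $L-1$ of the integers does not depend on the bit.
- **Part 2.** Their sum equals the bit with probability at least $1-L/n^3$.

**Definition 5.3 (The instance).** Give each item a *label* $(g,\alpha)\in[r]\times[n]$. Let each row $i\in[n]$ *select* at most one label $(g,\alpha)$ for each $g$. View $\mathbb R^{d_0}$ as $r$ blocks of length $q^2$.

- **Queries.** The base vector of row $i$ has $u_\alpha$ in block $g$ for each selected label $(g,\alpha)$, and zeros elsewhere. Row $i$ of $Q$ consists of $L$ copies of this vector.
- **Slots.** Each bucket owns $b$ rows of $K$, called its *slots*. The items of $C_j(y)$ fill the slots of bucket $j$ in increasing order. A slot holding an item with label $(g,\alpha)$ has base vector $x_\alpha$ in block $g$ and zeros elsewhere. An empty slot has base vector zero.
- **Keys.** Encode every bit of every slot's base vector independently by Lemma 5.2. This gives $L$ vectors in $\mathbb Z^{d_0}$ per slot, whose concatenation is its row of $K$.

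All remaining entries of $Q$ and $K$ are zero. The share $\sigma_{j,l}$ consists of the $l$-th vectors of all the slots of bucket $j$.

**Lemma 5.4 (Embedding).** Fix any $V$ with entries in $[-1,1]$, and suppose that $\pi(j)\le1/\nu$ for all $j\in[\nu]$.

- **Part 1.** The shares define a bucket game, and a query to an entry of $Q$, $K$ or $V$ costs at most one query in that game. If $L=1$, the same is true of a query to a whole row.
- **Part 2.** With probability $1-o(1)$, every present item occupies exactly one slot and the scores are as follows. A slot has score $\tau'$ in row $i$ if it holds an item whose label is selected by row $i$. All other scores lie in $[-\eta,0]$.

## 6 Lower Bounds for Sparse Attention

Throughout this section we assume

$$d_0\le d\le n,\qquad \log n\le S\le n/(k\log^3n).\tag{1}$$

We fix an algorithm for sparse attention with memory $S$ and $T$ queries. We take $L$ as in Section 5 and set $\kappa:=40S$.

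### 6.1 One Heavy Score per Row

Our first bound needs only $k=1$, one column of $V$, and error $1/2$.

**Theorem 6.1.** Under (1), a quantum algorithm has $T=\Omega\big(Ln^{1.5}/(b^2\sqrt S)\big)$, and a classical one has $T=\Omega\big(Ln^2/(b^2S)\big)$.

*Proof.* Take $m=\nu$ items, distributed as in Lemma 4.5. Item $a$ has label $(1,a)$. Row $a\le\nu$ selects only this label, and the other rows select nothing. The first column of $V$ is $+1$ on the slots and $-1$ elsewhere, and the other columns are zero. There are at most $n/8$ slots, so the first column has mean at most $-3/4$.

Assume the event in Part 2 of Lemma 5.4. The input is then admissible, with $|H_i|\le1$ for all $i$. By Lemma 3.2, $\mathsf{Att}_{a,1}\ge1-2/n$ if item $a$ is present, and $\mathsf{Att}_{a,1}\le-5/8$ if it is absent. So an accurate output has $Y_{a,1}<0$ exactly when $a$ is absent.

Call a triple $(a,1,Y_{a,1})$ a claim if $a\le\nu$ and $Y_{a,1}<0$, and call it true if $a$ is absent. With probability $1-o(1)$, at least $n_0:=\lceil\nu/3\rceil$ items are absent. This gives Condition 1 of Lemma 3.3.

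By (1), $M:=5S$ is in range and $\kappa=8M\le n_0$. Lemma 4.5 gives Condition 2 with $t=t_M$, because $4\cdot2^{-5S}<2^{-4S}$. Hence $T=\Omega(t_M\nu/S)$. Substituting the two values of $t_M$ proves the theorem. ∎

### 6.2 Many Heavy Scores per Row

**Theorem 6.2.** Under (1), suppose also that $k\ge256b$. Then a quantum algorithm has $T=\Omega\big(Ln^{1.5}\sqrt{kw/S}\,/\,b^{1.5}\big)$, and a classical one has $T=\Omega\big(Ln^2w/(b^2S)\big)$.

*Proof.* Set

$$h:=\lfloor k/r\rfloor,\qquad k':=rh\in[k/2,k],\qquad p:=\lfloor\nu/k'\rfloor,\qquad w':=\min\{d,\lfloor k/(256b)\rfloor\}.$$

Take $h$ items with each label in $[r]\times[p]$, so that $m=k'p\le\nu$. Let $\pi$ be uniform on $[\nu]$. By (1), $p\ge256\kappa$.

**Choosing the rows.** Each row selects one label $(g,\alpha)$ for every $g\in[r]$. We want the following property.

> (E) For each nonempty set $\mathcal I$ of at most $\kappa$ rows, at least $r|\mathcal I|/2$ labels are selected by exactly one row of $\mathcal I$.

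Make all selections independently and uniformly. For $|\mathcal I|=s$, reveal its $rs$ selections one at a time. Each repeats an earlier one with conditional probability at most $s/p\le2^{-8}$. So the probability of at least $rs/4$ repeats is at most

$$2^{rs}\cdot2^{-8rs/4}=2^{-rs}\le n^{-2s}.$$

With fewer repeats, at least $rs-2(rs/4)$ labels are selected exactly once. Since $\sum_{s\ge1}n^sn^{-2s}<1$, some choice satisfies (E). Fix it.

**Choosing the values.** Fix signs $v_{j,c}$, for $j\in[\nu]$ and $c\in[w']$, with the following property.

> (V) For each nonempty $\mathcal C\subseteq[w']$, the function $j\mapsto\prod_{c\in\mathcal C}v_{j,c}$ has mean in $[-1/16,1/16]$.

By Hoeffding's inequality, random signs violate (V) with probability at most $2^{w'+1}e^{-\nu/512}$. This is less than $1$, because $w'\le k\le n/\log^4n$. Every slot of bucket $j$ gets the value $v_{j,c}$ in column $c\le w'$. The other entries of $V$ are zero.

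**Reading signs from the output.** Let $\mathcal A_i$ be the set of the $k'$ items whose labels are selected by row $i$. Assume the event in Part 2 of Lemma 5.4. The input is admissible, and each row has $k'$ equal heavy scores. By Lemma 3.2, an accurate output satisfies, for $c\le w'$,

$$\Big|k'Y_{i,c}-\sum_{a\in\mathcal A_i}v_{y_a,c}\Big|\le\frac12+\frac2n<1.$$

The sum has the same parity as $k'$, so rounding recovers it. The sum in turn determines

$$\chi_{i,c}(y):=\prod_{a\in\mathcal A_i}v_{y_a,c}.$$

We treat each triple with $c\le w'$ as a claim that $\chi_{i,c}(y)$ equals the sign $\hat\chi_{i,c}$ obtained in this way. Condition 1 of Lemma 3.3 holds with $n_0=nw'$.

**A fixed set of positions.** Put $M:=\frac{k'}2\lceil\kappa/(4w')\rceil$, which is an integer because $r$ is even. Then

$$16b\kappa\le\frac{k\kappa}{16w'}\le M\le k\kappa,\tag{2}$$

so $M$ is in range by (1).

Consider an $M$-bounded player that either gives up or returns claims on a set $\mathcal E$ of $\kappa$ positions. If it gives up, put $\mathcal E=\emptyset$. For a fixed $\mathcal B\subseteq[n]\times[w']$ with $\kappa/4\le|\mathcal B|\le\kappa$, define

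$$F_{\mathcal B}:=\mathbf 1[\mathcal B\subseteq\mathcal E]\prod_{(i,c)\in\mathcal B}\hat\chi_{i,c},\qquad \chi_{\mathcal B}(y):=\prod_{(i,c)\in\mathcal B}\chi_{i,c}(y)=\prod_{a\in[m]}f_a(y_a).$$

Here $f_a(j)$ is the product of $v_{j,c}$ over all $(i,c)\in\mathcal B$ with $a\in\mathcal A_i$.

The set $\mathcal B$ meets between $\lceil\kappa/(4w')\rceil$ and $\kappa$ rows. By (E), at least $M$ items lie in $\mathcal A_i$ for exactly one of these rows. For each such item, $f_a$ is the product of a nonempty set of distinct columns, so (V) applies. Lemma 4.6 gives

$$|\mathbb E[F_{\mathcal B}\chi_{\mathcal B}]|\le3\cdot2^{-M/8}.\tag{3}$$

**Positions chosen by the player.** When the player answers, the indicator that all its claims are true is

$$\prod_{(i,c)\in\mathcal E}\frac{1+\hat\chi_{i,c}\chi_{i,c}}2=2^{-\kappa}\sum_{\mathcal B\subseteq\mathcal E}\ \prod_{(i,c)\in\mathcal B}\hat\chi_{i,c}\chi_{i,c}.$$

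Therefore

$$\begin{aligned}\Pr[\text{success}]&\le\Pr[\mathrm{Bin}(\kappa,\tfrac12)<\kappa/4]+2^{-\kappa}\sum_{\kappa/4\le|\mathcal B|\le\kappa}|\mathbb E[F_{\mathcal B}\chi_{\mathcal B}]|\\&\le e^{-\kappa/8}+2^{-\kappa}\cdot n^{2\kappa}\cdot3\cdot2^{-M/8}\\&\le e^{-5S}+3\cdot2^{-40S}<2^{-4S}.\end{aligned}$$

The first step bounds each term with $|\mathcal B|<\kappa/4$ by $1$. The second uses Hoeffding's inequality, (3), and the fact that there are at most $(nw')^\kappa$ sets $\mathcal B$. The third uses $M\ge16b\kappa$ from (2).

Thus Condition 2 holds with $t=t_M$, and Lemma 3.3 gives $T=\Omega(t_Mnw'/S)$. Substituting $M=\Omega(kS/w')$, $\nu=\Omega(n/b)$ and $w'=\Omega(w/b)$ proves both bounds. ∎

### 6.3 Main Result

**Theorem 6.3 (Formal version of Theorem 1.3).** Let $\tau\ge2\ln n$ and $0<\eta\le1/10$, and assume (1). Every algorithm for sparse attention with memory $S$ and $T$ queries satisfies the following, with absolute implied constants.

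- **Part 1.** If it is quantum, then $T=\Omega\Big(\dfrac d{d_0}\cdot\dfrac{n^{1.5}k^{0.5}}{\log^3n}\sqrt{\dfrac wS}\Big)$.
- **Part 2.** If it is classical, then $T=\Omega\Big(\dfrac d{d_0}\cdot\dfrac{n^2w}{S\log^3n}\Big)$.
- **Part 3.** If a query returns a whole row, both bounds hold without the factor $d/d_0$, even for $0/1$ keys.

*Proof.* For Parts 1 and 2, let $L$ be the largest power of two with $L\le d/d_0$. If $k\ge256b$, apply Theorem 6.2. Otherwise $\sqrt{kw}$ and $w$ are both $O(b)$, and Theorem 6.1 suffices. For Part 3, use the same argument with $L=1$ and Part 1 of Lemma 5.4. ∎

## 7 Matching Algorithms

**Algorithm 1 (Batched sparse attention).** Split the rows into $\lceil n/R\rceil$ batches of size at most $R$. For each batch:

1. Load its rows of $Q$.
2. Using Lemma 3.1, visit every key that is heavy for some row of the batch.
3. At each visited key, read its rows of $K$ and $V$. Update the running softmax average of every row for which the key is heavy.
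4. Write the averages. For a row with no heavy key, write instead, in each column, the mean of $O(\log n)$ random entries of that column of $V$.

*Proof of Theorem 1.4.*

**Accuracy.** Maintain each average by rescaling with the running maximum score [MG18]. With $O(\log n)$ fractional bits, the rounding error is at most $n^{-2}$. With high probability, every sampled mean is within $1/4$ of the true mean. Lemma 3.2 then shows that the output is accurate.

**Proof of Part 2.** A batch occupies $\tilde O(Rd)$ qubits, and testing one key against it takes $O(d)$ queries. At most $Rk\le n$ keys are visited. So a batch costs

$$\tilde O(d\sqrt{nRk}+Rkd)=\tilde O(d\sqrt{nRk})$$

queries. Multiplying by $\lceil n/R\rceil$ gives the quantum bound. Scanning all keys in Step 2 gives the classical bound.

**Proof of Part 1.** If $d\le k$, take $R=1$. The time is then within logarithmic factors of the query bound.

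If $k<d$, process one row at a time without loading it, and evaluate each score by running through the $d$ coordinates. Store the at most $k$ heavy indices and their scores. Then produce the $d$ outputs one at a time, in total time $\tilde O(kd)$. This uses memory $\tilde O(k)$. The time per row is $\tilde O(\sqrt{nk}\,d)$, or $\tilde O(nd)$ with a classical scan. ∎

## 8 Conclusion

We proved an unconditional query–memory tradeoff for the sparse attention problem of [GSYZ23], with no restriction on output order. Under the conditions of Corollary 1.5, their running time is optimal up to logarithmic factors at memory $\tilde O(\min\{k,d\})$. At that memory, the quantum speedup over every classical algorithm is $\tilde\Theta(\sqrt{n/k})$. Within the range of Theorem 1.3, saving a further factor $f$ requires $\tilde\Omega(f^2)$ times as much memory.

Our bounds do not limit algorithms with unrestricted memory. They also leave a gap when $d$ and $S$ are both much larger than $k$. Finally, the hard input for $k=1$ relies on rows with no heavy score, so it does not cover the promise that every row has exactly one.

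# Appendix

**Roadmap.** Appendices A, B and C prove the lemmas of Sections 3, 4 and 5, respectively.

## A Omitted Proofs in Section 3

*Proof of Lemma 3.1.* Grover search [Gro96, BBHT98] decides whether an interval of length $\Delta$ contains a marked index at cost $\tilde O(\sqrt\Delta)$, with error $n^{-6}$. From the current index, test intervals of doubling length, then bisect. If the next marked index (or the end of $[n]$) is at distance $\Delta$, this reaches it at cost $\tilde O(\sqrt\Delta)$. There are at most $J+1$ gaps, of total length $O(n)$, so Cauchy–Schwarz bounds the total cost. A union bound over the $\tilde O(n)$ tests bounds the error. ∎

*Proof of Lemma 3.2.*

**Proof of Part 1.** The non-heavy keys have total unnormalized weight at most $n$, and the heavy keys at least $|H_i|n^2$. So the former carry at most a $1/(n|H_i|)$ fraction of the weight. All values lie in an interval of length $2$.

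**Proof of Part 2.** Each normalized weight lies in $[e^{-\eta}/n,e^\eta/n]$. The weights are therefore within $e^\eta-1<1/8$ of uniform in $\ell_1$ distance.

**Proof of Part 3.** If $H_i\neq\emptyset$, the argument of Part 1 applies both before and after the replacement, so the error is at most $4/(n|H_i|)$. Otherwise use Part 2. ∎

*Proof of Lemma 3.3.* Suppose that $T\le t\lfloor n_0/\kappa\rfloor$. Cut the computation into at most $\lfloor n_0/\kappa\rfloor$ slices of at most $t$ queries each. In the event of Condition 1, some slice writes at least $\kappa$ claims. So there is a fixed slice whose first $\kappa$ claims exist, are true and have distinct positions with probability at least $1/(2n_0)$.

For each input, the state entering this slice is a density matrix $\rho\preceq I$ on $S$ qubits. Replacing it by $I/2^S$ reduces the probability of any event by a factor of at most $2^S$. Classically, the replacement is a uniformly random memory state.

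We obtain a $t$-query procedure that succeeds with probability at least $2^{-S}/(2n^2)\ge2^{-4S}$, contradicting Condition 2. Hence $T>t\lfloor n_0/\kappa\rfloor\ge tn_0/(2\kappa)$. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.3

Multiplying $U$ by $I\otimes U_\emptyset^{-1}$ does not change the norm in question, so assume that $U_\emptyset=I$. Write $U=I+X$, where $\|X\|\le2$.

**Rotating the weight.** Write $\phi=\cos\theta\,|\xi\rangle+\sin\theta\,|j\rangle$, where $\xi$ is a real unit vector orthogonal to $|j\rangle$ and $|\theta|\le2/\sqrt\nu$. With all sums over $a\in W$, define

$$N_\xi=\sum|\xi\rangle\langle\xi|_a,\qquad N_j=\sum|j\rangle\langle j|_a,\qquad G_+=\sum|j\rangle\langle\xi|_a,\qquad G=G_+-G_+^\dagger .$$

The unitary $\mathcal R=e^{\theta G}$ rotates $\xi$ to $\phi$ in each register of $W$. So $\Gamma=\mathcal R\Lambda\mathcal R^{-1}$ for $\Lambda:=\gamma(N_\xi)$, and

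$$\|\Gamma U\Gamma^{-1}\|=\|I+\Lambda\mathcal R^{-1}X\mathcal R\Lambda^{-1}\|.\tag{4}$$

The operator $X$ acts on $\mathcal H$ only through the projectors $|j\rangle\langle j|_a$. It therefore commutes with $N_\xi$ and $N_j$. Let $P$ project onto $N_j\le b$. The bucket overflows when $N_j>b$, so $X=PXP$.

All operators on the right of (4) commute with $N_\xi+N_j$. It suffices to bound (4) on each eigenspace $N_\xi+N_j=z$. On such a space, $\Lambda=\gamma(z-N_j)$ and $\|G\|\le z$.

**Case 1: $z\le4M$.** Use a product basis whose single-register basis contains $\xi$ and $|j\rangle$. The block of $G_+$ from $N_j=s$ to $N_j=s+1$ is a $0/1$ matrix with $z-s$ ones per column and $s+1$ ones per row. Its norm is at most $\sqrt{z(s+1)}$.

Let $\tilde G$ be either $\Lambda G\Lambda^{-1}$ or $\Lambda^{-1}G\Lambda$. Conjugation scales each block by at most $2$. Hence $\tilde G$ maps $\{N_j\le s\}$ into $\{N_j\le s+1\}$ with norm at most $4\sqrt{z(s+1)}$. Using $b+i\le2bi$, we get

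$$\|\tilde G^sP\|\le\prod_{i=1}^s4\sqrt{z(b+i)}\le\big(4\sqrt{2bz}\big)^s\sqrt{s!}\,.$$

Put $\beta:=4|\theta|\sqrt{2bz}$, so that $\beta\le23\sqrt{bM/\nu}\le\delta/12$. Summing the exponential series gives $\|(e^{-\theta\tilde G}-I)P\|\le2\beta$. Applying this to both choices of $\tilde G$, and taking an adjoint for the second, gives

$$\|(\Lambda\mathcal R^{-1}\Lambda^{-1}-I)P\|\le2\beta,\qquad\|P(\Lambda\mathcal R\Lambda^{-1}-I)\|\le2\beta .$$

Since $\Lambda$ commutes with $X$, the operator on the right of (4) equals

$$I+(\Lambda\mathcal R^{-1}\Lambda^{-1})\,PXP\,(\Lambda\mathcal R\Lambda^{-1}).$$

This is within $2(4\beta+4\beta^2)\le12\beta\le\delta$ of the unitary $I+X$.

**Case 2: $z>4M$.** Let $P'$ project onto $N_\xi<M$, that is, onto $N_j>z-M$. Since $b\le M$, we have $P'G^sP=0$ for $s\le z/2$. For $s>z/2$ we have $z^s/s!\le(2e)^s$. Since $\nu\ge10^5$,

$$\|P'\mathcal R^{-1}P\|\le\sum_{s>2M}(2e|\theta|)^s\le(121/\nu)^M=:\epsilon .$$

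Let $X'=\mathcal R^{-1}X\mathcal R$. Then $\|P'X'\|\le2\epsilon$ and $\|X'P'\|\le2\epsilon$. So

$$X'=(I-P')X'(I-P')+\Delta,\qquad\|\Delta\|\le4\epsilon.$$

The operator $\Lambda$ is the identity on the range of $I-P'$, and $\|\Lambda\|\,\|\Lambda^{-1}\|\le2^M$. Therefore

$$\|\Lambda X'\Lambda^{-1}-X'\|=\|\Lambda\Delta\Lambda^{-1}-\Delta\|\le4(2^M+1)\epsilon\le8(242/\nu)^M\le\delta .$$

Since $I+X'$ is unitary, (4) is at most $1+\delta$ in this case too. ∎

### B.2 Proof of Lemma 4.4

Purify the player and defer its measurements. Hold the input in the state

$$\sum_y\sqrt{\Pr[y]}\;|y\rangle\otimes\bigotimes_{j\in[\nu]}|\mu_{C_j(y)}\rangle,\qquad|\mu_C\rangle:=\sum_\sigma\sqrt{\mu_C(\sigma)}\,|\sigma\rangle .$$

Let $\Psi_t$ be the joint state after $t$ queries and the player's following unitary.

**Moving the content into one share.** For every $C$ and $l$, there is a unitary $E_{C,l}$ that maps $|\mu_C\rangle$ to $|\mu_\emptyset\rangle$ and acts on share $l$, controlled by the other $L-1$ shares. Indeed, for each value of those other shares, the corresponding components of the two vectors have equal norm, by Definition 4.1.

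Let $E^{(j,l)}$ apply $E_{C_j(y),l}$ to the shares of bucket $j$, controlled by $y$. It is $j$-local, and operators belonging to different buckets commute. For $\lambda\in[L]^\nu$, put $E_\lambda=\prod_jE^{(j,\lambda_j)}$. With $\lambda$ uniform, define

$$\Phi_t:=\mathbb E_\lambda\|\Gamma E_\lambda\Psi_t\|^2 .$$

For every $\lambda$, the state $E_\lambda\Psi_0$ is the tensor product of $\psi_\pi^{\otimes m}$ with a unit vector. So $\Phi_0=\|\Gamma\psi_\pi^{\otimes m}\|^2$. The player's own unitaries commute with $\Gamma E_\lambda$ and leave the potential unchanged.

**One query.** Split $\Psi_t=\sum_{j,l}\Psi^{j,l}$ according to the share addressed, and put $\Phi^{j,l}(\lambda)=\|\Gamma E_\lambda\Psi^{j,l}\|^2$. The pieces lie in orthogonal subspaces of the player's space, so $\Phi_t=\sum_{j,l}\mathbb E_\lambda\Phi^{j,l}(\lambda)$.

On $\Psi^{j,l}$, the query acts as a unitary $O_{j,l}$ controlled by share $(j,l)$. There are two cases.

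- If $\lambda_j\ne l$, then $O_{j,l}$ commutes with $E_\lambda$ and with $\Gamma$. So $\Phi^{j,l}(\lambda)$ is unchanged.
- If $\lambda_j=l$, then $E_\lambda O_{j,l}E_\lambda^{-1}=E^{(j,l)}O_{j,l}(E^{(j,l)})^{-1}$ is $j$-local. By Lemma 4.3, $\Phi^{j,l}(\lambda)$ grows by a factor of at most $(1+\delta)^2\le1+3\delta$.

Changing $\lambda_j$ multiplies $E_\lambda$ on the left by a $j$-local unitary. By Lemma 4.3 again, this changes $\Phi^{j,l}(\lambda)$ by a factor of at most $(1+\delta)^2\le4$. Hence

$$\mathbb E_\lambda\big[\mathbf 1[\lambda_j=l]\,\Phi^{j,l}(\lambda)\big]\le\frac4L\,\mathbb E_\lambda\Phi^{j,l}(\lambda).$$

Summing over $(j,l)$ gives $\Phi_{t+1}\le(1+12\delta/L)\Phi_t$.

**The final state.** After $t\le t_M$ queries,

$$\Phi_t\le e^{12\delta t/L}\,\Phi_0\le e^{0.036M}\,\Phi_0\le2^{M/8}\,\Phi_0 .$$

Choose $\lambda$ for which $\|\Gamma E_\lambda\Psi_t\|^2$ is at most its average, and set $\Psi=E_\lambda\Psi_t$. This proves Part 2. Part 1 holds because $E_\lambda$ commutes with the measurement of $y$ and of the answer. ∎

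### B.3 Classical Players

To *open* bucket $j$ is to learn $\{a:y_a=j\}$, even if the bucket overflows. An $M$-bounded classical player can be simulated by adaptively opening exactly $\rho\nu:=\lfloor\nu/100\rfloor$ buckets.

To see this, answer the first $L-1$ distinct queries to each bucket from the content-independent distribution, conditioned on the earlier answers. When the last share is requested, open the bucket and sample that share from its conditional distribution. At most $t_M/L$ buckets are opened in this way. Open further buckets at the end if necessary.

Given the history, the locations of the items not yet found are independent. Each is distributed as $\pi$ conditioned on avoiding the opened buckets.

### B.4 Proof of Lemma 4.5

**Quantum players.** Let $\omega=\nu^{-1/2}\sum_{j\ge1}|j\rangle$, so that $\psi_\pi=(|0\rangle+\omega)/\sqrt2$. Take

$$W=[m],\qquad\phi=(|0\rangle-\omega)/\sqrt2,\qquad\gamma(s)=2^{\min\{s,M\}-M}.$$

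Since $\phi\perp\psi_\pi$, we have $\|\Gamma\psi_\pi^{\otimes m}\|=2^{-M}$. Let $P$ project onto $N<M$. The vector $\Psi$ of Lemma 4.4 satisfies

$$\|(I-P)\Psi\|\le\|\Gamma\Psi\|\le2^{-15M/16}\le2^{-M/2}.$$

For a set $\mathcal A$ of $8M$ items, let $\Pi_{\mathcal A}=\prod_{a\in\mathcal A}|0\rangle\langle0|_a$. The operator $P$ is dominated by the projector onto having fewer than $M$ registers of $\mathcal A$ in state $\phi$. Since $|\langle0|\phi\rangle|^2=1/2$, Hoeffding's inequality gives

$$\|\Pi_{\mathcal A}P\|^2=\|\Pi_{\mathcal A}P\Pi_{\mathcal A}\|\le\Pr[\mathrm{Bin}(8M,\tfrac12)<M]\le e^{-9M/4}\le2^{-M}.$$

The projector onto success is $\Pi=\sum_{\mathcal A}\Pi_{\mathcal A}\otimes|\mathcal A\rangle\langle\mathcal A|$, where the second factor acts on the answer register. Different answers are orthogonal, so $\|\Pi P\|\le2^{-M/2}$. Thus $\|\Pi\Psi\|\le2\cdot2^{-M/2}$, and squaring gives the bound.

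**Classical players.** By Section B.3, the items not found are absent independently, each with probability $1/(2-\rho)$. The success probability is at most $1.99^{-8M}\le2^{-M}$. ∎

### B.5 Proof of Lemma 4.6

Let $W$ consist of $M$ items whose functions have mean in $[-1/16,1/16]$.

**Quantum players.** Take $\phi=\psi_\pi$ and $\gamma(s)=2^{\max\{M-s,0\}}$. Initially $N=M$, so $\|\Gamma\psi_\pi^{\otimes m}\|=1$. Let $P$ project onto $N\ge3M/4$. The vector $\Psi$ of Lemma 4.4 satisfies

$$\|(I-P)\Psi\|\le2^{-M/4}\,2^{M/16}\le2^{-M/8}.$$

Let $f$ be the diagonal unitary $\bigotimes_af_a$, with $f_a(0):=1$. For $\mathcal A\subseteq W$, define

$$P_{\mathcal A}=\prod_{a\in\mathcal A}(I-|\phi\rangle\langle\phi|)_a\prod_{a\in W\setminus\mathcal A}|\phi\rangle\langle\phi|_a .$$

These projectors are mutually orthogonal, and $P$ is the sum of those with $|\mathcal A|\le M/4$.

For two such sets $\mathcal A$ and $\mathcal A'$, at least $M/2$ items of $W$ lie outside both. Each contributes a factor $|\langle\phi|f_a|\phi\rangle|\le1/16$ to the norm of the tensor product $P_{\mathcal A}fP_{\mathcal A'}$. So this norm is at most $4^{-M}$. The operator $PfP$ has at most $2^M$ block rows and columns, so $\|PfP\|\le2^{-M}$.

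Regard $F$ as an observable of norm at most $1$ on the answer register. Then

$$\Big|\mathbb E\Big[F\prod_af_a(y_a)\Big]\Big|=|\langle\Psi|f\otimes F|\Psi\rangle|\le\|PfP\|+2\|(I-P)\Psi\|\le3\cdot2^{-M/8}.$$

**Classical players.** At each step of Section B.3, the items not yet found are independent and uniform on the unopened buckets. So the distribution of the set of found items does not depend on which bucket is opened next. In particular, each item is found independently with probability $\rho\le1/100$.

For $a\in W$, the mean of $f_a$ on the unopened buckets has magnitude at most $(1/16+\rho)/(1-\rho)<0.08$. Conditioning on the history, and then averaging, bounds the expectation by $(\rho+0.08)^M\le2^{-M}$. ∎

## C Omitted Proofs in Section 5

*Proof of Lemma 5.1.* There are $q^b\ge n$ polynomials of degree less than $b$ over $\mathbb F_q$. Assign distinct ones to the indices $\alpha\in[n]$, and let $x_\alpha$ be the indicator vector of the graph in $\mathbb F_q^2$. Then $\langle\mathbf 1,x_\alpha\rangle=\langle x_\alpha,x_\alpha\rangle=q$, while distinct graphs share fewer than $b$ points.

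Put $u_\alpha=\frac\eta b\big(x_\alpha-\frac bq\mathbf 1\big)$. Then

$$\langle u_\alpha,x_{\alpha'}\rangle=\frac\eta b\big(\langle x_\alpha,x_{\alpha'}\rangle-b\big).$$

This lies in $[-\eta,0]$ for $\alpha\ne\alpha'$. For $\alpha=\alpha'$ it equals $\tau':=\eta(q/b-1)\ge\tau$. ∎

*Proof of Lemma 5.2.* Use a complete binary tree with $L$ leaves, and put the bit at the root. A node at depth $s$ will hold an integer $x$ with $|x|\le n^{3s}$. Each internal node draws a fresh $\zeta$ uniformly from $\{0,\dots,n^{3s+3}-1\}$ and gives its children the values

$$\zeta\qquad\text{and}\qquad-\big((\zeta-x)\bmod n^{3s+3}\big).$$

The encoding is the list of leaves. Each has $O(\log n\,(1+\log L))=O(\log^2n)$ bits.

**Proof of Part 1.** We show by induction on height that all but one of the leaves below a node have a distribution independent of the node's value. For a leaf this is vacuous.

Given the values of the two children, their subtrees are independent. By induction, the subtree with the omitted leaf contributes a fixed distribution. The other subtree depends only on the value of one child. Each child's value, taken alone, has a distribution independent of $x$.

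**Proof of Part 2.** The two children sum to $x$ unless $\zeta-x$ falls outside $[0,n^{3s+3})$. This has probability at most $n^{-3}$, and there are fewer than $L$ internal nodes. ∎

*Proof of Lemma 5.4.*

**Proof of Part 1.** The content of a bucket determines the base vectors of its slots. Their bits are encoded independently, so Part 1 of Lemma 5.2 gives the condition in Definition 4.1. Each input entry is either fixed or a function of a single share, which is determined by the entry's address. If $L=1$, this is also true of each whole row.

**Proof of Part 2.** Some bucket overflows with probability at most

$$\nu\binom m{b+1}\nu^{-(b+1)}\le\frac{\nu}{(b+1)!}=o(1).$$

At most $nd_0$ bits are encoded, so some encoding has the wrong sum with probability at most $nd_0L/n^3\le1/n$.

Outside these two events, every present item has a slot, and each score at a slot is the inner product of the two base vectors. Lemma 5.1 gives the stated values. Empty slots, keys that are not slots, and blocks in which a row selects nothing all give score $0$. ∎
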